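\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\B}{{\bf B}}
\newcommand{\W}{{\bf W}}
\newcommand{\X}{{\bf X}}
\newcommand{\mE}{{\mathcal E}}
\newcommand{\mG}{{\mathcal G}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\mZ}{{\mathcal Z}}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Root-$n$ Consistency\\ for the Kernel Response Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{soale2026} reduces a predictor in a metric space by a kernel response envelope with ridge parameter $\lambda$, and obtains the rate $\lambda^{-3/2}n^{-1/2}$ for the estimated subspace. We give a short, self-contained proof of this theorem. The proof compares two values of the sample objective by applying the inequality $\log t\le t-1$ three times, and it makes no use of the population objective. Under the same assumptions and on the same event, it gives explicit constants and the better rate $\lambda^{-1}n^{-1/2}$. We also deduce the accompanying theorem on the second-stage Euclidean subspace, under a weaker condition on the bandwidth.
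\end{abstract}

\noindent{\bf Keywords} response envelope $\cdot$ sufficient dimension reduction $\cdot$ multimodal data $\cdot$ log-determinant $\cdot$ Fischer's inequality

%==============================================================
\section{Introduction}\label{sec:intro}
%==============================================================
Many regressions combine a vector of covariates $\X$ with a predictor $\mZ$ that is a curve, a distribution or a matrix. \citet{soale2026} reduces such a pair in two stages. Stage~1 maps $\mZ$ into a reproducing kernel Hilbert space and estimates a response envelope \citep{cook2010,su2023} for the regression of the feature map on $\X$ and the response $Y$. Stage~2 reduces $\X$ by the outer product of gradients (OPG) of \citet{xia2002}, conditional on the estimated envelope coordinates. The main result, Theorem~3 of that paper, bounds the error of Stage~1 by a multiple of the error in the sample moments. Theorem~4 there passes the bound on to Stage~2.

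The envelope estimator minimizes a nonconvex sum of two log-determinants. In a fixed finite dimension its root-$n$ consistency is due to \citet[Prop.~3]{cook2016}. In the kernel setting the dimension of the search space grows with $n$, and the covariance operators are invertible only after adding a ridge $\lambda$ that may tend to zero. The argument of \citet{soale2026}, the only earlier one we know for this setting, treats the sample objective as a perturbation of the population objective. It uses four facts for this purpose: a perturbation bound for subspaces under an invertible map; a uniform Lipschitz bound for the difference of the two objectives, found by differentiating along a path of operators; global quadratic growth of the population objective; and a second-order expansion of that objective. The last two are stated there without proof.

We show that none of the four is needed. Up to a constant, the sample objective is the log-determinant of a block diagonal operator \citep{cook2010}. If we put back the off-diagonal blocks of the residual covariance, the resulting operator depends on the candidate subspace only through the signal that the subspace leaves out. Putting these blocks back never raises the determinant, and near the envelope it lowers the determinant only to second order. Both facts, and the cost of leaving out signal, follow from the tangent inequality for $\log\det$.

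The ingredients are classical. \citet[Sec.~3.1]{cook2016} identify the population minimizer by separating the roles of reducing the covariance and containing the signal, and \citet{cookforzani2016} use a similar separation in the sample to choose starting values. Our proof can be read as a quantitative version of that idea. The comparison of a determinant with that of its block diagonal part is Fischer's inequality. A second-order reverse bound, also derived from elementary bounds on the logarithm, appears in \citet[Thm.~2.1]{ipsen2011}. From \citet{soale2026} we keep the use of a feasible competitor close to the envelope, the idea behind the bound on its distance, and the closing quadratic inequality.

This note makes three contributions. 1) We prove the Stage~1 theorem from a single chain of trace inequalities. 2) We evaluate all its constants and lower the dependence on the ridge from $\lambda^{-3/2}$ to $\lambda^{-1}$. 3) We deduce the Stage~2 theorem without empirical process theory, with $h^{-2}$ in place of $h^{-3}$ for the bandwidth $h$.

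Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} defines the estimators and states the two theorems. Section~\ref{sec:conc} discusses their scope, and the Appendix contains the proofs.

%==============================================================
\section{The kernel response envelope framework}\label{sec:model}
%==============================================================
\subsection{Setup}
The model, the estimators and the assumptions are those of \citet{soale2026}. Let $Y\in\R$ and $\X\in\R^p$, and let $\mZ$ take values in a complete separable metric space $\Omega_Z$. A continuous positive definite kernel $\kappa$ on $\Omega_Z$ has a separable reproducing kernel Hilbert space $\mathfrak M_Z$ and feature map $\Phi(z)=\kappa(\cdot,z)$. For fixed bounded measurable functions $f_1,\dots,f_r$, put $\W=(f_1(Y),\dots,f_r(Y),\X^\top)^\top$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $|\cdot|$ for the determinant. The orthogonal projection onto a subspace $\mG$ is $P_\mG$, and $Q_\mG=I-P_\mG$. The distance between subspaces of the same finite dimension is $d(\mG,\mG')=\|P_\mG-P_{\mG'}\|_{\HS}$. Expanding the square shows that
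\begin{equation}\label{eq:dist}
d(\mG,\mG')^2=2\tr(Q_\mG P_{\mG'}).
\end{equation}

\subsection{Response-envelope reduction}
Let $\mu_Z$ and $\Sigma_Z$ be the mean and covariance of $\Phi(\mZ)$, let $\Sigma_W$ be the covariance of $\W$, and let $\Sigma_{ZW}$ be their cross-covariance. The linear regression of $\Phi(\mZ)$ on $\W$ has coefficient, fitted covariance and residual covariance
\[
\bbeta=\Sigma_{ZW}\Sigma_W^{-1},\qquad U=\bbeta\Sigma_W\bbeta^*,\qquad \Sigma_\varepsilon=\Sigma_Z-U.
\]
The \emph{envelope} $\mE$ is the smallest closed subspace that contains $\ran\bbeta$ and whose projection commutes with $\Sigma_\varepsilon$.

\begin{assumption}\label{ass:S1}
(a) $\kappa(z,z)\le\bar\kappa<\infty$ for all $z$.
(b) $\E\|\W\|^4<\infty$ and $\Sigma_W$ is positive definite.
(c) The dimension $u\ge1$ of $\mE$ is finite and known.
(d) $\mE=\ran\bbeta$.
\end{assumption}

Fix an isometry $\Gamma:\R^u\to\mathfrak M_Z$ with range $\mE$. The first-stage reduction of $\mZ$ is $T=\Gamma^*\{\Phi(\mZ)-\mu_Z\}$. Put $\theta_\mE=\lambda_{\min}(\Gamma^*\Sigma_Z\Gamma)$ and $\sigma_W=\lambda_{\min}(\Sigma_W)$, and let $s^2$ be the least nonzero eigenvalue of $\bbeta^*\bbeta$. All three numbers are positive.

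%==============================================================
\section{Estimation and theoretical properties}\label{sec:theory}
%==============================================================
\subsection{Estimation in finite samples}
Let $(\X_i,Y_i,\mZ_i)$, $i\le n$, be independent copies of $(\X,Y,\mZ)$. Hats denote the versions of the moments above under the empirical distribution.

{\bf Stage 1.} Let $\mR=\ran\widehat\Sigma_Z$. For $\lambda>0$ and a $u$-dimensional subspace $\mG\subseteq\mR$ with orthonormal basis $\Gamma_\mG:\R^u\to\mathfrak M_Z$, define
\begin{equation}\label{eq:J}
\widehat J_\lambda(\mG)=\log\big|\Gamma_\mG^*(\widehat\Sigma_\varepsilon+\lambda I)\Gamma_\mG\big|+\log\big|\Gamma_\mG^*(\widehat\Sigma_Z+\lambda I)^{-1}\Gamma_\mG\big|.
\end{equation}
The estimator $\widehat\mE$ is any minimizer of \eqref{eq:J} over such subspaces.\footnote{This is the operator form used in the proofs of \citet{soale2026}. To match it, the last factor $G$ in the coordinate matrix $M_Z$ in equation (14) of that paper should be omitted.} With an orthonormal basis $\widehat\Gamma$ of $\widehat\mE$, the estimated coordinates are $\widehat T_i=\widehat\Gamma^*\{\Phi(\mZ_i)-\widehat\mu_Z\}$.

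{\bf Stage 2.} Let $K$ be a smoothing kernel on $\R^{p+u}$, let $H=\operatorname{diag}(h_xI_p,h_tI_u)$ hold the bandwidths, and put $\widehat\xi_i=(\X_i,\widehat T_i)$. For $j\le n$ and $k\le r$, regress $f_k(Y_i)$ on $\widehat\xi_i-\widehat\xi_j$ and an intercept by least squares with weights $K\{H^{-1}(\widehat\xi_i-\widehat\xi_j)\}$. Call the coefficient of $\X_i-\X_j$ in this fit $\widehat b_{jk}$. The partial OPG estimator $\widehat\B$ consists of the $d_x$ leading eigenvectors of
\[
\widehat M=\frac1n\sum_{j=1}^n\sum_{k=1}^r\widehat b_{jk}\widehat b_{jk}^\top .
\]

\subsection{Consistency of Stage 1}
The error in the sample moments is
\[
\delta_n=\max\big\{\|\widehat\Sigma_Z-\Sigma_Z\|_{\HS},\ \|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|_{\HS},\ \|\widehat\bbeta-\bbeta\|_{\HS},\ \|\widehat\mu_Z-\mu_Z\|\big\},
\]
with $\delta_n=\infty$ if $\widehat\Sigma_W$ is singular.

\begin{theorem}\label{thm:stage1}
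Let Assumption~\ref{ass:S1} hold. Then $\delta_n=O_P(n^{-1/2})$, so the event $\{\delta_n\le\theta_\mE/2\}$ has probability tending to one. On this event, for every $\lambda>0$, a minimizer $\widehat\mE$ exists and every minimizer satisfies
\begin{equation}\label{eq:main}
d(\widehat\mE,\mE)\le K_\lambda\delta_n,\qquad
K_\lambda=\frac{C_\lambda}{c}+\Big(\frac{C_2\bar\epsilon^2+C_\lambda\bar\epsilon}{c}\Big)^{1/2},
\end{equation}
where
\[
c=\frac{\sigma_Ws^2}{2(\bar\kappa+\lambda)},\qquad
C_\lambda=\frac4\lambda,\qquad
C_2=\frac{\bar\kappa}{2\lambda}+\frac{9\bar\kappa^2}{\lambda^2},\qquad
\bar\epsilon=\frac{\sqrt2}{\theta_\mE}.
\]
Hence $d(\widehat\mE,\mE)=O_P(\lambda^{-1}n^{-1/2})$ for any bounded sequence $\lambda=\lambda_n$. In particular, $\widehat\mE$ is consistent for $\mE$ if $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$.
\end{theorem}

\begin{remark}
We have written $K_\lambda$ in the form used in Theorem~3 of \citet{soale2026}. That theorem has the larger values $C_\lambda=4u\lambda^{-3/2}(4\bar\kappa+\lambda)^{1/2}$ and $\bar\epsilon=\sqrt{2u}/\theta_\mE$, leaves $c$ and $C_2$ unevaluated, and asks for $n^{1/2}\lambda_n^{3/2}\to\infty$. It therefore follows from Theorem~\ref{thm:stage1}.
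\end{remark}

\subsection{Perturbation of Stage 2}
Put $\xi=(\X,T)$ and $m_k(\xi)=\E\{f_k(Y)\mid\xi\}$, and let
\[
M=\sum_{k=1}^r\E\big\{\nabla_{\bm x}m_k(\xi)\nabla_{\bm x}m_k(\xi)^\top\big\}.
\]
Let $\B$ be an orthonormal basis of the partial central subspace of $Y$ on $\X$ given $T$. We use it only through (D5) below.

\begin{assumption}\label{ass:D}
(D1) $\xi$ has a density on a compact set $\mathcal D$, with values between $f_{\min}>0$ and $f_{\max}<\infty$. With $v(z)=(1,z^\top)^\top$, there is $c_K>0$ such that, for all $x\in\mathcal D$ and all small bandwidths,
\[
\int_{\{z:\,x+Hz\in\mathcal D\}}K(z)v(z)v(z)^\top dz\ge c_KI .
\]
(D2) $K(z)=K_x(z_x)K_t(\|z_t\|)$ is nonnegative and Lipschitz, and vanishes unless $\|z_x\|\le1$ and $\|z_t\|\le1$.
(D3) $h_x\asymp h_t\asymp h\to0$ and $nh^{p+u+2}/\log n\to\infty$.
(D4) Each $f_k$ is bounded, and each $m_k$ is twice continuously differentiable on $\mathcal D$, in the usual sense that it has such an extension to a neighborhood of $\mathcal D$.
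(D5) $\spn(M)=\spn(\B)$ has known dimension $d_x$, and $g=\lambda_{d_x}(M)>0$.
\end{assumption}

Let $M^\circ$ be the matrix $\widehat M$ computed from the true coordinates $T_i$. The oracle error and the coordinate error are
\[
\varrho_n=\|M^\circ-M\|,\qquad \varepsilon_T=\min_{O\in\mathbb O(u)}\max_{i\le n}\|\widehat T_i-OT_i\| .
\]

\begin{theorem}\label{thm:stage2}
Let Assumptions~\ref{ass:S1} and~\ref{ass:D} hold, and let $\lambda=\lambda_n$ be bounded with $n^{1/2}\lambda h^2\to\infty$. There is a constant $C$ such that, with probability tending to one,
\[
\|P_{\widehat\B}-P_\B\|_{\HS}\le\frac{2\sqrt{2d_x}}{g}\Big\{\varrho_n+Cr\,\frac{\varepsilon_T}{h^2}\Big\}.
\]
Moreover, $\varepsilon_T=O_P(\lambda^{-1}n^{-1/2})$ and $\varrho_n=O_P(ra_n)$, where $a_n=h+\{\log n/(nh^{p+u+2})\}^{1/2}$.
\end{theorem}

This contains Theorem~4 of \citet{soale2026}, which has $h^3$ in place of $h^2$ and $\lambda^{3/2}$ in place of $\lambda$. Our proof keeps that paper's bound on $\varepsilon_T$ and its division into an oracle error and a perturbation; see \citet{mammen2012} for the general study of estimated covariates. It differs in two respects. Since the fits are made at only $n$ points, a union bound gives the uniformity required. Since the oracle slopes are bounded, one power of $h$ is saved.

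%==============================================================
\section{Conclusion}\label{sec:conc}
%==============================================================
The accuracy of the kernel response envelope can be read off the sample objective. Concavity of the log-determinant supplies both the penalty for missing the signal and the control of the sampling error, so the curvature of the population objective need not be studied.

Like the original theorems, ours take $u$ and $d_x$ as known, assume $\mE=\ran\bbeta$, and concern a global minimizer in Stage~1 and the OPG estimator in Stage~2. We do not claim that the factor $\lambda^{-1}$ is sharp. Finding the best dependence on the ridge is a natural next question.

\appendix

%==============================================================
\section{Proofs}\label{app:proofs}
%==============================================================
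\subsection{Proof for Stage 1}
Both $\Sigma_Z=\Sigma_\varepsilon+U$ and $\widehat\Sigma_Z=\widehat\Sigma_\varepsilon+\widehat U$ have trace at most $\bar\kappa$, and all four summands are positive semidefinite. In particular, $\widehat\Sigma_\varepsilon$ and $\widehat U$ vanish on $\mR^\perp$. Using $\mE=\ran\bbeta$, we also get
\begin{equation}\label{eq:sizes}
\theta_\mE\le\bar\kappa,\qquad \|\Sigma_\varepsilon\|\le\bar\kappa,\qquad
\|\widehat\Sigma_\varepsilon\|+\|\widehat U\|\le\bar\kappa,\qquad
\sigma_Ws^2P_\mE\le U\le\bar\kappa P_\mE .
\end{equation}
For positive definite matrices $A$ and $B$, summing $\log t\le t-1$ over the eigenvalues of $A^{-1}B$ gives the tangent inequality
\begin{equation}\label{eq:tangent}
\log|A|-\log|B|\ge\tr\{A^{-1}(A-B)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stage1}]
With $\Phi=\Phi(\mZ)$, each of $\Phi$, $\W$, $\Phi\otimes\Phi$, $\Phi\otimes\W$ and $\W\otimes\W$ is a square-integrable element of a Hilbert space, so its sample mean has mean squared error $O(n^{-1})$. The quantities in $\delta_n$ are formed from these five means by sums, products and the inversion of $\Sigma_W>0$. These operations are locally Lipschitz, so $\delta_n=O_P(n^{-1/2})$. The rest of the proof is deterministic. Write $\delta=\delta_n$ and assume $\delta\le\theta_\mE/2$.

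\medskip
{\it A competitor.} Let $\mG_0=\widehat\Sigma_Z\mE\subseteq\mR$. This subspace has dimension $u$, because $\|\widehat\Sigma_Zx\|\ge(\theta_\mE-\delta)\|x\|$ for $x\in\mE$. The feasible set is therefore nonempty and compact, so a minimizer exists. Let $\mG_1=\widehat\mE$ be any minimizer, put $d=d(\mG_1,\mE)$, and write $P_j=P_{\mG_j}$ and $Q_j=I-P_j$ for $j=0,1$.

The projection $P_\mE$ commutes with $\Sigma_\varepsilon$ and $U$, so $\Sigma_Z\Gamma=\Gamma\Omega$ with $\Omega=\Gamma^*\Sigma_Z\Gamma\ge\theta_\mE I$. Since $Q_0\widehat\Sigma_Z\Gamma=0$, we have $Q_0\Gamma=Q_0(\Sigma_Z-\widehat\Sigma_Z)\Gamma\Omega^{-1}$. By \eqref{eq:dist},
\[
d(\mG_0,\mE)=\sqrt2\,\|Q_0\Gamma\|_{\HS}\le\bar\epsilon\,\delta=:\epsilon .
\]

\medskip
{\it The comparison.} For $j=0,1$, define an operator, its block diagonal part and its off-diagonal part by
\begin{gather*}
N_j=\widehat\Sigma_\varepsilon+Q_j\widehat UQ_j+\lambda I,\qquad D_j=P_jN_jP_j+Q_jN_jQ_j,\\
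F_j=N_j-D_j=P_j\widehat\Sigma_\varepsilon Q_j+Q_j\widehat\Sigma_\varepsilon P_j .
\end{gather*}
By \eqref{eq:sizes}, $N_j$ and $D_j$ lie between $\lambda I$ and $(\bar\kappa+\lambda)I$. They equal $\lambda I$ on $\mR^\perp$. We take determinants on the finite-dimensional space $\mR$; the traces that arise from \eqref{eq:tangent} are then the same on $\mR$ as on $\mathfrak M_Z$.

The two blocks of $D_j$ are the compression of $\widehat\Sigma_\varepsilon+\lambda I$ to $\mG_j$ and the compression of $\widehat\Sigma_Z+\lambda I$ to $\mG_j^\perp$. The Schur complement identity $|(A^{-1})_{11}|=|A_{22}|/|A|$ thus gives
\[
\widehat J_\lambda(\mG_j)=\log|D_j|-\log|\widehat\Sigma_Z+\lambda I| .
\]
Since $\mG_1$ is a minimizer, adding \eqref{eq:tangent} for the pairs $(D_1,N_1)$, $(N_1,N_0)$ and $(N_0,D_0)$ yields
\begin{equation}\label{eq:chain}
0\ \ge\ \log|D_1|-\log|D_0|\ \ge\ -\tr(D_1^{-1}F_1)+\tr\{N_1^{-1}(N_1-N_0)\}+\tr(N_0^{-1}F_0).
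\end{equation}

\medskip
{\it The three traces.} As $D_j^{-1}$ is block diagonal and $F_j$ has zero diagonal blocks, $\tr(D_j^{-1}F_j)=0$ for $j=0,1$. So the first trace in \eqref{eq:chain} vanishes.

For the second, put $\Delta=\widehat U-U$, so that
\[
N_1-N_0=Q_1UQ_1-Q_0UQ_0+(Q_1-Q_0)\Delta Q_1+Q_0\Delta(Q_1-Q_0).
\]
The operators $Q_jUQ_j$ are positive semidefinite. By \eqref{eq:dist} and \eqref{eq:sizes}, $\tr(Q_1UQ_1)\ge\sigma_Ws^2d^2/2$ and $\tr(Q_0UQ_0)\le\bar\kappa\epsilon^2/2$. Also $\|\Delta\|_{\HS}\le2\delta$ and $\|Q_1-Q_0\|_{\HS}\le d+\epsilon$. The bounds on $N_1$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:second}
\tr\{N_1^{-1}(N_1-N_0)\}\ge c\,d^2-\frac{\bar\kappa\epsilon^2}{2\lambda}-\frac{4\delta(d+\epsilon)}{\lambda}.
\end{equation}

For the third, write $[A,B]=AB-BA$. The blocks of $F_0$ agree up to sign with those of $[P_0,\widehat\Sigma_\varepsilon]$, and $[P_\mE,\Sigma_\varepsilon]=0$. Taking the commutator with a projection does not increase the Hilbert--Schmidt norm, so
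\[
\|F_0\|_{\HS}=\big\|[P_0,\widehat\Sigma_\varepsilon-\Sigma_\varepsilon]+[P_0-P_\mE,\Sigma_\varepsilon]\big\|_{\HS}\le\delta+2\bar\kappa\epsilon\le3\bar\kappa\epsilon ,
\]
where the last step uses $\theta_\mE\le\bar\kappa$. Therefore
\begin{equation}\label{eq:third}
\tr(N_0^{-1}F_0)=\tr\{(N_0^{-1}-D_0^{-1})F_0\}=-\tr(N_0^{-1}F_0D_0^{-1}F_0)\ge-\frac{9\bar\kappa^2\epsilon^2}{\lambda^2}.
\end{equation}

Substituting \eqref{eq:second} and \eqref{eq:third} into \eqref{eq:chain} gives
\[
c\,d^2\le C_\lambda\delta\,d+(C_2\bar\epsilon^2+C_\lambda\bar\epsilon)\,\delta^2 .
\]
For $a,b\ge0$, the inequality $d^2\le ad+b$ forces $d\le a+\sqrt b$. This proves \eqref{eq:main}. The rate follows because $\lambda K_\lambda$ is bounded when $\lambda$ is.
\end{proof}

\subsection{Proof for Stage 2}
We use Bernstein's inequality \citep[Sec.~2.8]{boucheron2013}: if $V_i$ are independent and centered, with $|V_i|\le b$ and $\sum_i\E V_i^2\le w$, then $P(|\sum_iV_i|>t)\le2\exp\{-t^2/(2w+2bt/3)\}$. The constant $C$ may change from line to line.

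\begin{proof}[Proof of Theorem~\ref{thm:stage2}]
{\it The coordinates.} Take a polar decomposition $\widehat\Gamma^*\Gamma=OL$, with $O$ orthogonal and $0\le L\le I$. Then
\[
\|\widehat\Gamma-\Gamma O^\top\|_{\HS}^2=2u-2\tr L\le2u-2\tr L^2=d(\widehat\mE,\mE)^2 .
\]
Since $\widehat T_i-OT_i=(\widehat\Gamma-\Gamma O^\top)^*\{\Phi(\mZ_i)-\mu_Z\}+\widehat\Gamma^*(\mu_Z-\widehat\mu_Z)$, Theorem~\ref{thm:stage1} gives
\[
\varepsilon_T\le2\sqrt{\bar\kappa}\,d(\widehat\mE,\mE)+\delta_n=O_P(\lambda^{-1}n^{-1/2}).
\]
In particular, $\varepsilon_T\le h^2$ with probability tending to one.

\medskip
{\it The oracle fits.} Put $\xi_i=(\X_i,T_i)$, $z_{ij}=H^{-1}(\xi_i-\xi_j)$, $e_{ik}=f_k(Y_i)-m_k(\xi_i)$ and $n_h=n|H|$. The oracle slope $b_{jk}$ is $h_x^{-1}$ times the $\X$-block of $S_j^{-1}s_{jk}$, where
\[
S_j=\frac1{n_h}\sum_i(Kvv^\top)(z_{ij}),\qquad s_{jk}=\frac1{n_h}\sum_i(Kv)(z_{ij})f_k(Y_i).
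\]
We claim that with probability tending to one, for all $j$ and $k$,
\begin{equation}\label{eq:design}
\begin{gathered}
\frac1{n_h}\sum_i\mathbf 1\{\|z_{ij}\|\le3\}\le C,\qquad S_j\ge\frac{f_{\min}c_K}2\,I,\\
\Big\|\frac1{n_h}\sum_i(Kv)(z_{ij})e_{ik}\Big\|\le C\Big(\frac{\log n}{n_h}\Big)^{1/2}.
\end{gathered}
\end{equation}
To see this, condition on observation $j$. In each of the three averages, the term $i=j$ contributes $O(1/n_h)$. By (D1), the remaining parts have conditional means at most $C$, at least $(1-n^{-1})f_{\min}c_KI$, and zero, respectively. Their summands are independent and bounded, and each is nonzero with probability at most $C|H|$. Apply Bernstein's inequality to each centered entry, with $w=Cn_h$ and $t$ a large multiple of $(n_h\log n)^{1/2}$. As $\log n/n_h\to0$, each failure probability is at most $2n^{-2}$ for large $n$. A union bound over the $O(n)$ entries proves \eqref{eq:design}.

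Let $\vartheta_{jk}=(m_k(\xi_j),H\nabla m_k(\xi_j))$. By Taylor's theorem, $m_k(\xi_i)=v(z_{ij})^\top\vartheta_{jk}+O(h^2)$, uniformly over the pairs with $K(z_{ij})>0$. Hence \eqref{eq:design} implies
\[
\|S_j^{-1}s_{jk}-\vartheta_{jk}\|\le Cha_n,\qquad \|b_{jk}-\nabla_{\bm x}m_k(\xi_j)\|\le Ca_n .
\]
Thus $S_j^{-1}s_{jk}$ and $b_{jk}$ are uniformly bounded, and $M^\circ$ is within $Cra_n$ of
\[
\frac1n\sum_{j,k}\nabla_{\bm x}m_k(\xi_j)\nabla_{\bm x}m_k(\xi_j)^\top=M+O_P(rn^{-1/2}).
\]
Since $n^{-1/2}=O(a_n)$, we obtain $\varrho_n=O_P(ra_n)$.

\medskip
{\it The estimated fits.} Work on the event where \eqref{eq:design} holds and $\varepsilon_T\le h^2$. A common orthogonal transformation of the $\widehat T_i$ changes neither the weights nor $\widehat b_{jk}$, so we may assume $\max_i\|\widehat T_i-T_i\|=\varepsilon_T$. Replacing $T_i$ by $\widehat T_i$ moves each $z_{ij}$ by at most $\tau=2\varepsilon_T/h_t\le Ch$. Let $\widehat S_j$ and $\widehat s_{jk}$ be the resulting averages.

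The functions $Kv$ and $Kvv^\top$ are Lipschitz and vanish for $\|z\|>\sqrt2$. For large $n$, only the terms with $\|z_{ij}\|\le3$ can therefore change, and \eqref{eq:design} gives $\|\widehat S_j-S_j\|+\|\widehat s_{jk}-s_{jk}\|\le C\tau$ and $\|\widehat S_j^{-1}\|\le C$. The identity
\[
\widehat S_j^{-1}\widehat s_{jk}-S_j^{-1}s_{jk}=\widehat S_j^{-1}\big\{\widehat s_{jk}-s_{jk}-(\widehat S_j-S_j)S_j^{-1}s_{jk}\big\}
\]
shows that $\|\widehat b_{jk}-b_{jk}\|\le C\varepsilon_T/h^2\le C$. Both sets of slopes are then bounded, so
\[
\eta:=\|\widehat M-M\|\le\varrho_n+Cr\,\varepsilon_T/h^2 .
\]

The last step is a case of the Davis--Kahan theorem \citep{yu2015}, which we verify directly. Since $M$ has rank $d_x$, Weyl's inequality gives $\|Q_{\widehat\B}\widehat M\|=\lambda_{d_x+1}(\widehat M)\le\eta$, and so $\|Q_{\widehat\B}M\|\le2\eta$. By (D5), $\B=M\B(\B^\top M\B)^{-1}$ with $\B^\top M\B\ge gI$. Using \eqref{eq:dist}, we conclude that
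\[
\|P_{\widehat\B}-P_\B\|_{\HS}=\sqrt2\,\|Q_{\widehat\B}\B\|_{\HS}\le\frac{2\sqrt{2d_x}}{g}\,\eta .\qedhere
\]
\end{proof}

\end{document}
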